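\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\Gamma}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sgn}{\operatorname{sgn}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Sharp integrability of the adjoint process for scalar nondegenerate delayed forward-backward stochastic control systems}
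\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the first-order adjoint pair $(p,q)$ of a forward-backward stochastic control system with delay $\delta$ and horizon $T$. The drift, the diffusion and the generator may depend on the current and delayed state and control, and the control domain is bounded but need not be convex. The general theory makes $q$ square integrable in time, and we ask whether optimality gives more. We assume that the state and the noise are scalar, the diffusion is uniformly positive, and the data are bounded (the generator may grow linearly in $y,z$), continuous in the controls, and have two bounded derivatives in the states. Then, along every optimal control, $q$ lies in weak $L^3(\Omega\times[0,T])$ and has all moments outside any left neighborhood of $T-\delta$. Consequently, changing an optimal control on a random set of measure $\e$ raises the cost by at most $K\e^{2/3}$. An example shows that both exponents are sharp. In the same example, the martingale kernel of the adjoint backward Volterra equation, from which $q$ is assembled, has no integrability exponent above two.

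\medskip
\noindent{\bf Key words:} Delayed forward-backward stochastic control systems; adjoint process; higher integrability; spike variation; Ekeland's metric.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H20, 49K45, 49N60.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathscr F,\dbP)$, with augmented natural filtration $\{\mathscr F_t\}$. Fix $0<\delta<T$, $\kappa\in\R$, and a nonempty bounded subset $U$ of a Euclidean space. For a real path $x$ and a control $u$, write
\[
X(t)=\big(x(t),x_\delta(t),\tilde x(t)\big):=\Big(x(t),\,x(t-\delta),\int_{-\delta}^0e^{\kappa\theta}x(t+\theta)d\theta\Big),\qquad \mu(t):=u(t-\delta).
\]
We consider the scalar version of the system studied by Li \cite{Li}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=b(t,X(t),u(t),\mu(t))dt+\sigma(t,X(t),u(t),\mu(t))dW(t),\\
dy(t)&=-f(t,X(t),y(t),z(t),u(t),\mu(t))dt+z(t)dW(t),\qquad t\in[0,T];\\
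x(t)&=\xi(t),\quad u(t)=\gamma(t),\quad t\in[-\delta,0];\qquad y(T)=h(X(T)).
\end{aligned}\right.
\end{equation}
A control is admissible if it is $U$-valued and progressively measurable, and it is optimal if it minimizes $J(u):=y(0)$.

Li proves a global maximum principle for this problem. His adjoint system consists of a backward stochastic differential equation (BSDE) for $(\lambda^0,\nu^0)$ and a backward stochastic Volterra integral equation (BSVIE) for $(\eta^0,\zeta^0)$. All four processes have three components, labeled $0,1,2$. The multiplier of $\sigma$ in the Hamiltonian is
\begin{equation}\label{Liq}
q(s)=\nu^{00}(s)+\nu^{01}(s)1_{\{s<T-\delta\}}+\int_s^T\big[\zeta^{00}(\theta,s)+\zeta^{01}(\theta,s)1_{\{\theta>s+\delta\}}\big]d\theta.
\end{equation}
The estimates of Hamaguchi and Taguchi \cite{HT} give these processes all moments in $\omega$, but only square integrability in time. In particular, as Li points out, they do not give
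\begin{equation}\label{missing}
\E\int_0^T\Big(\int_0^T|\zeta^0(\theta,s)|^2d\theta\Big)^{k/2}ds<\infty
\end{equation}
for $k=8$, and he replaces the term containing $f_{zz}$ by an upper bound for this reason. Those estimates hold along every control. A maximum principle, however, needs them only along an optimal one. This suggests the following question.

\medskip
{\bf Problem (I)}. Does optimality improve the time integrability of $\zeta^0$ and $q$? If so, what are the best exponents?
\medskip

On the side of the maximum principle, the relevant theory begins with Peng \cite{Peng}. It was extended to recursive costs by Hu \cite{Hu} and Liu and Tang \cite{LT}, and to delays by Meng, Shi, Wang, and Zhang \cite{MSWZ}. Anticipated BSDEs, which are dual to delay equations, are due to Peng and Yang \cite{PY}. These works use adjoint processes that are square integrable in time. Where more is needed it is imposed, as in the part of Hu, Ji, and Xue \cite{HJX} that takes $q$ to be bounded.

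On the side of dynamic programming, for an undelayed problem with an ordinary cost and a smooth value function $V$ one has $q=V_{xx}\sigma$. Nonsmooth versions of this relation are in Yong and Zhou \cite[Chapter 5]{YZ} and Nie, Shi, and Wu \cite{NSW}, and bounds on $V_{xx}$ are in Krylov \cite{Kry}. With delay, Fuhrman, Masiero, and Tessitore \cite{FMT} and Gozzi and Masiero \cite{GM} obtained regular value functions for uncontrolled diffusion. For distributed state delays, de Feo, Federico, and \'Swi\k{e}ch \cite{FFS} proved partial $C^{1,\alpha}$ regularity through elliptic $W^{2,p}$ theory. De Feo, \'Swi\k{e}ch, and Wessels \cite{FSW} proved $C^{1,1}$ regularity under additional convexity-type assumptions. We know of no second-order estimate that covers a controlled diffusion with pointwise delays in both the state and the control, and of no earlier study of Problem (I).

Our solution has three parts. First, we vary the noise instead of the control, a device familiar from Bismut's approach to the Malliavin calculus \cite{Bis}. The added drift acts as a singular control. We apply to it the classical tests of Jacobson \cite{Jac} and Kelley \cite{Kel}, using a decomposition of the variation of $z$ in the spirit of \cite{Hu,Li}. This shows that a normalization of $-q$ is bounded below and is almost a supermartingale. Second, we approximate $y$ at each scale by a concave solution of the heat equation, following the general plan of Caffarelli \cite{Caf}. This bounds the conditional averages of $|q|$ up to logarithms. Third, we interpolate between the two estimates. The main difficulty is that they are coupled through the delay: a change of control at time $t$ is priced by $q(t+\delta)$. We therefore prove them together by backward induction.

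The contributions of this paper are as follows. They hold under Assumption \ref{A}, which requires a scalar state and noise, bounded data with two bounded derivatives in the states, continuity in the controls, and $\sigma\ge\sigma_0>0$. No convexity and no regularity in time are required.
\begin{itemize}
\item[(i)] Along every optimal control, $(\dbP\otimes dt)\{|q|>\lambda\}\le K\lambda^{-3}$. Only the time $T-\delta$ is responsible for this exponent. Away from its left side, or everywhere if $h$ does not depend on $x_\delta$, all moments of $q$ are finite.
\item[(ii)] If $u^*$ is optimal, then $J(u)-J(u^*)\le K\,d(u,u^*)^{2/3}$, where $d(u,u^*):=(\dbP\otimes dt)\{u\ne u^*\}$ is Ekeland's metric. Square integrability of $q$ would give the exponent $1/2$.
\item[(iii)] There is a problem with a unique optimal control for which $q\notin L^3$, the exponent $2/3$ is attained, and \eqref{missing} fails for every $k>2$. Thus the integrability missing in \cite{Li} is false even with nondegenerate noise. The gain for $q$ comes from cancellation between the terms of \eqref{Liq}.
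\end{itemize}

Section \ref{s2} collects some elementary tools. Section \ref{s3} gives the assumptions and a variational formula. Sections \ref{s4} and \ref{s5} contain the two estimates, and Section \ref{s6} proves the main theorem. Section \ref{s7} gives the example.

\section{Preliminaries}\label{s2}

All processes are functionals of $W$, so we take $\Omega$ to be the Wiener space. We write $\E_t=\E[\,\cdot\,|\mathscr F_t]$, $\sm=\dbP\otimes dt$ and $L^k=L^k(\Omega\times[0,T],\sm)$. The norm of $L^k(\Omega)$ is $\|\cdot\|_k$. Let $n_v$ be the centered Gaussian density with variance $v$, and put $\sP_v\Phi=n_v*\Phi$. We use freely the standard $L^k$ estimates and stability results for Lipschitz delay equations and BSDEs, and the strict comparison theorem for BSDEs; see \cite{Moh,EPQ,BDHPS}.

\begin{proposition}\label{tools}
{\rm(i)} If $Y\ge0$ and $\E_t\int_t^TY\,ds\le C$ for all $t$, with $Y$ progressive, then $\E_t(\int_t^TY\,ds)^k\le k!\,C^k$ for all integers $k\ge1$.

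{\rm(ii)} Let $\Phi$ be concave and Lipschitz. If $\alpha$ is progressive and $|\alpha|\le\bar\alpha$ with $\bar\alpha$ bounded and deterministic, then $\E_t\Phi(c+\int_t^s\alpha\,dW)\ge\sP_v\Phi(c)$ with $v=\int_t^s\bar\alpha^2d\theta$. Also, $\Phi-\sP_v\Phi\le-v(\sP_v\Phi)''$ for all $v>0$.

{\rm(iii)} Consider a real It\^o process with a deterministic initial point, bounded coefficients, and diffusion bounded away from zero. With positive probability it stays within any prescribed distance of any prescribed affine path from that point.

{\rm(iv)} Let $Y\in L^1$ be progressive and zero after $T$, and let $\varphi$ be a bounded probability density on $[0,1]$. Then $\E_t\int_0^1Y(t+\tau v)\varphi(v)dv\to Y(t)$ in $L^1$ as $\tau\to0$.
\end{proposition}

\begin{proof}
Part (i) is the energy inequality: write the power as an iterated integral and condition successively. The first claim of (ii) is a mean comparison of Hajek's type \cite{Haj}. It follows from It\^o's formula, because $\sP_w\Phi$ is concave. For the second, use $\Phi-\sP_v\Phi=\frac12\int_0^vn_w*(-\Phi'')\,dw$ and $n_w\le\sqrt{v/w}\,n_v$. For (iii), Girsanov's theorem turns the difference from the affine path into a Brownian motion run with a bounded clock. Part (iv) is the continuity of translations in $L^1$.
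\end{proof}

\section{The adjoint equation and the variational formula}\label{s3}

\begin{assumption}\label{A}
\begin{itemize}
\item[(i)] $\xi$ is continuous, and $\gamma$ is Borel and $U$-valued. The functions $b,\sigma,f$ are Borel and are continuous in $(u,\mu)$. The functions $b,\sigma,f,h$ are $C^2$ in $(X,y,z)$, with bounded first and second derivatives.
\item[(ii)] $b$, $\sigma$, $h$ and $f(t,X,0,0,u,\mu)$ are bounded.
\item[(iii)] $\sigma\ge\sigma_0>0$.
\end{itemize}
\end{assumption}

Assumption \ref{A} is in force from now on. The constant $K$ may change from line to line. It depends only on the bounds above, on $T,\delta,\kappa$, and on the exponents in use. Note that $|y|\le K$ for every control. We fix an optimal control $u^*$. In the proofs we drop the star and write $(u,x,y,z)$ for the optimal quadruple. Coefficients with no displayed arguments are evaluated along it.

A \emph{history} $\sh$ at time $t$ is a continuous state path together with a Borel control path on $[-\delta,t]$. Let $V(t,\sh)$ be the infimum of the cost $y(t)$ for the system started from $\sh$, over controls depending on the increments of $W$ after $t$. Denote by $\mathcal G^{u'}_{t,s}[\eta]$ the value at $t$ of the BSDE associated with a control $u'$ and terminal value $\eta$ at $s$.

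\begin{lemma}\label{dpp}
Let $u'$ be admissible and equal to $u$ up to time $t\le s$, and let $\sh_t,\sh'_s$ be the histories produced by $u,u'$. Then, almost surely,
\[
y(t)=V(t,\sh_t),\qquad y(t)\le\mathcal G^{u'}_{t,s}[V(s,\sh'_s)].
\]
\end{lemma}

\begin{proof}
The cost is continuous in the control and the control history for convergence in measure, and in the state history for uniform convergence. Hence $V(s,\cdot)$ is an infimum over one countable family of controls. Conditioning shows that $y'(s)\ge V(s,\sh'_s)$ for every control. Conversely, continue $u'$ after $s$ by the first $\e$-optimal member of the family. This gives $y'(s)\le V(s,\sh'_s)+\e$. For $u'=u$ and $s=t$, optimality and strict comparison yield the equality. The inequality then follows from $V(t,\sh_t)\le y'(t)$ and comparison.
\end{proof}

Thus, given $\mathscr F_t$, the control $u$ is almost surely optimal for a problem of the same kind with a deterministic history. To prove an estimate conditional on $\mathscr F_t$, we may therefore \emph{start at time $t$}, that is, regard $\mathscr F_t$ as trivial.

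Let $d\G=\G(f_ydt+f_zdW)$ with $\G(0)=1$, and put $\G_{t,s}=\G(s)/\G(t)$. For real $j$ and $k\ge1$,
\begin{equation}\label{gam}
\E_t\sup_{s\in[t,t+\tau]}|\G_{t,s}^j-1|^k\le K\tau^{k/2}.
\end{equation}
Put $H_X=(H_x,H_{x_\delta},H_{\tilde x}):=p\,b_X+q\,\sigma_X+\G f_X$ on $[0,T]$, and $H_X=0$ afterwards. The first-order adjoint equation is the linear anticipated BSDE
\begin{align}
p(t)&=\E_t\Big[\G(T)h_x+\G(T)h_{x_\delta}1_{\{t<T-\delta\}}+\int_t^T\ell(s)ds\Big],\label{adj}\\
\ell(t)&=H_x(t)+H_{x_\delta}(t+\delta)+\int_t^{t+\delta}e^{\kappa(t-\theta)}H_{\tilde x}(\theta)d\theta+e^{\kappa(t-T)}\G(T)h_{\tilde x}1_{\{t>T-\delta\}},\nonumber
\end{align}
where $q$ is the integrand of the martingale part of $p$. It has a unique square integrable solution, by the contraction argument of \cite{PY}.

For a path $\chi$, let $X[\chi]$ be the triple formed from $\chi$ as $X$ is formed from $x$. For $s<T$, set
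\[
\mathcal L_s(\chi):=\G(T)h_X\cdot X[\chi](T)+\int_s^TH_X\cdot X[\chi]\,d\theta,\qquad
\Pi_s(\chi):=\mathcal L_s(\chi1_{[-\delta,s]}).
\]
If $d\chi=B\,d\theta+D\,dW$ on $[s,T]$, then It\^o's formula for $p\chi$ and Fubini's theorem give
\begin{equation}\label{dual}
\E_s\mathcal L_s(\chi)=p(s)\chi(s)+\E_s\Big[\Pi_s(\chi)+\int_s^T(pB+qD)d\theta\Big].
\end{equation}
Take for $\chi$ the solution of the linearized state equation with arbitrary forcing terms. Then \eqref{dual} says that $(p,q)$ represents the linearized cost $\E[\G(T)h_X\cdot X[\chi](T)+\int_0^T\G f_X\cdot X[\chi]d\theta]$ as a functional of those terms. The pair in \cite[Section 5]{Li} represents the same functional. Hence our $q$ is the process \eqref{Liq}.

We normalize the adjoint by
\[
\tp:=\G^{-1}p,\qquad \tq:=\G^{-1}q-f_z\tp,
\]
with $\tq=0$ after $T$. Let $T_*:=T-\delta$ if $h$ depends on $x_\delta$, and $T_*:=0$ otherwise. In the latter case the middle component of every triple evaluated at $T$ is omitted.

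\begin{lemma}\label{basic}
We have $|\tp|\le K$, and $\E_t(\int_t^T\tq^2ds)^k\le K$ for every $k\ge1$. On $[0,T_*)$ and on $[T_*,T]$,
\begin{equation}\label{dp}
d\tp=-\big[(\sigma_x+f_z)\tq+\ell_0\big]dt+\tq\,dW,\qquad
|\ell_0(t)|\le K\big(1+\E_t[\G_{t,t+\delta}|\tq(t+\delta)|]\big).
\end{equation}
\end{lemma}

\begin{proof}
Start at time $t$. The linearized cost is a bounded functional of the initial displacement and of the square integrable forcing terms. By \eqref{dual},
\[
p(t)^2+\E_t\int_t^Tq^2ds\le K\G(t)^2.
\]
So $|\tp|\le K$ and $\E_t\int_t^T\G_{t,s}^2\tq^2ds\le K$. Up to bounded factors, $\G^2$ is the density of the measure obtained by the Girsanov drift $2f_z$. Apply Proposition \ref{tools}(i) under that measure, and return to $\dbP$ by H\"older's inequality. Finally, \eqref{dp} follows from \eqref{adj} and It\^o's formula.
\end{proof}

Now let $(x',y',z')$ solve \eqref{sys} on $[s,T]$ with the control pair $(u,\mu)$, but from a possibly different state history, and with processes $\beta,\alpha,\phi$ added to $b,\sigma,f$, respectively. We write $\hat x=x'-x$, and similarly for the other variables.

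\begin{lemma}\label{var}
Whenever the solutions have all moments,
\begin{equation}\label{master}
\G(s)\hat y(s)=p(s)\hat x(s)+\E_s\Big[\Pi_s(\hat x)+\int_s^T(p\beta+q\alpha+\G\phi)d\theta+\mathcal R\Big],
\end{equation}
where $|\mathcal R|\le K\mathcal S_s(\hat x,\hat y,\hat z)$ and
\[
\mathcal S_s(\hat x,\hat y,\hat z):=\G(T)|\hat X(T)|^2+\int_s^T\G\big[(1+|\tq|)|\hat X|^2+\hat y^2+\hat z^2\big]d\theta.
\]
For the linearized system, \eqref{master} holds with $\mathcal R=0$.
\end{lemma}

\begin{proof}
Expand $b,\sigma,f,h$ to first order, with quadratic remainders. It\^o's formula for $\G\hat y$ removes the terms $f_y\hat y+f_z\hat z$. Then use \eqref{dual} with $\chi=\hat x$.
\end{proof}

\section{The variation of the noise and the decomposition of $r$}\label{s4}

In this section, we obtain necessary conditions by adding a drift to $W$. For a bounded progressive process $\beta$ on $[t,T]$, let $x_1=0$ on $[-\delta,t]$, $X_1=X[x_1]$, and
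\begin{equation}\label{lin}
\left\{\begin{aligned}
dx_1&=(b_X\cdot X_1+\beta)ds+\sigma_X\cdot X_1\,dW,\\
de&=-(f_X\cdot X_1+f_ye+f_zr-\tp\beta)ds+r\,dW,\qquad e(T)=h_X\cdot X_1(T).
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{noise}
We have $z=\tp\sigma$ almost everywhere, so $|z|\le K$. Moreover,
\begin{equation}\label{key}
\E_t\int_t^T\G\frac{\beta}{\sigma}\,(r-\tp\,\sigma_X\cdot X_1)\,ds\le K\,\E_t\mathcal S_t(x_1,e,r).
\end{equation}
\end{proposition}

\begin{proof}
Start at time $t$. For a bounded progressive $\vartheta$, replace $dW$ by $dW+\vartheta ds$ in both equations of \eqref{sys}, and keep the process $u$. We claim that the resulting cost is at least $y(t)$.

If $\vartheta$ is a simple adapted process, then $W'=W+\int\vartheta ds$ generates the same filtration as $W$, as one sees interval by interval. It is a Brownian motion under an equivalent measure. The new cost is therefore the cost of an admissible control, and the claim holds. The general case follows by bounded approximation in measure.

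Let $x^\e$ solve the state equation with $\e\beta$ added to the drift. Put $\sigma^\e=\sigma(s,X^\e,u,\mu)$ and $\vartheta=\e\beta/\sigma^\e$. The generator then acquires the term $\phi=-\e\beta z^\e/\sigma^\e$. By Lemma \ref{var},
\[
0\le\e\,\E\int_t^T\G\beta\Big(\tp-\frac{z^\e}{\sigma^\e}\Big)ds+K\,\E\mathcal S_t(\hat x,\hat y,\hat z).
\]
The last term is $O(\e^2)$. Dividing by $\e$ and using $\pm\beta$, we get $z=\tp\sigma$. Consequently,
\[
\tp-z^\e/\sigma^\e=\big(\tp(\sigma^\e-\sigma)-\hat z\big)/\sigma^\e.
\]
Since $\e^{-1}(\hat x,\hat y,\hat z)\to(x_1,e,r)$ with all moments, division by $\e^2$ gives \eqref{key}.
\end{proof}

The bound on $z$ lets us estimate the effect of any change of control.

\begin{lemma}\label{change}
Let $(x',y',z')$ solve \eqref{sys} on $[s,T]$ from any $\mathscr F_s$-measurable history and with any control $u'$. Let $\mathcal D\subset[s,T]$ be the random set where $(u',\mu')\ne(u,\mu)$, and let $|\mathcal D|$ be its length. Then, for each $k>2$,
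\begin{align*}
\hat y(s)\le{}&\tp(s)\hat x(s)+\G(s)^{-1}\E_s\Pi_s(\hat x)+K\E_s\int_{\mathcal D}\G_{s,\theta}(1+|\tq|)d\theta\\
&+K\sup_{[-\delta,s]}|\hat x|^2+K\big(\E_s|\mathcal D|^{k/2}\big)^{2/k}.
\end{align*}
\end{lemma}

\begin{proof}
Start at time $s$. In Lemma \ref{var} we have $|\alpha|+|\beta|\le K1_{\mathcal D}$ and
\[
|\phi|\le K(1+|z'|)1_{\mathcal D}\le K1_{\mathcal D}+K\hat z^2.
\]
Since $z$ is bounded, the $L^k(\Omega)$ norms of $\sup|\hat x|$, $\sup|\hat y|$ and $(\int\hat z^2)^{1/2}$ are at most $K(\sup_{[-\delta,s]}|\hat x|+\||\mathcal D|^{1/2}\|_k)$. H\"older's inequality, \eqref{gam} and Lemma \ref{basic} then bound $\E\mathcal S_s$ by the last two terms.
\end{proof}

We next formulate the induction hypothesis. Put $L(\tau):=1+\log(T/\tau)$.

\begin{definition}
An interval $[t,s]\subset[0,T)$ is \emph{regular} if $0<s-t\le\delta/2$ and $T_*\notin(t,s]$. For $a\in[0,T-\delta]$, we say that $({\rm H}_a)$ holds if there are $K$ and an integer $m\ge0$ such that
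\[
\E_{\theta-\delta/2}\big[\G_{\theta-\delta/2,\theta}\,|\tq(\theta)|\big]\le KL(|\theta-T_*|)^m\quad\text{a.s., for a.e. }\theta\in[a+\delta,T].
\]
In that case we write $\varpi(\tau):=\tau L(\tau)^m$.
\end{definition}

Suppose that $({\rm H}_a)$ holds and that $I=[t,s]\subset[a,T)$ is regular, of length $\tau$. By \eqref{dp} and the tower property,
\begin{equation}\label{future}
\int_I|\ell_0|d\theta+\E_s\int_{I+\delta}\G_{s,\theta}(1+|\tq|)d\theta\le K\varpi(\tau),
\end{equation}
where the second integral is restricted to $[0,T]$. If $\chi$ is known at time $s$ and vanishes on $[-\delta,t]$, then the term $h_{x_\delta}\chi(T-\delta)$ is absent from $\Pi_s(\chi)$. Therefore
\begin{equation}\label{Pi}
|\E_s\Pi_s(\chi)|\le K\G(s)\varpi(\tau)\sup_I|\chi|.
\end{equation}

\begin{lemma}\label{dec}
Let $({\rm H}_a)$ hold, and let $I=[t,t+\tau]\subset[a,T)$ be regular. In \eqref{lin}, let $\beta$ vanish outside $I$ and satisfy $|\beta|\le K/\tau$. Then, on $I$,
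\[
r=\tp\,\sigma_X\cdot X_1+\tq\,x_1+Z,\qquad \E_t\Big(\int_IZ^2ds\Big)^{k/2}\le K\varpi(\tau)^k\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
Start at time $t$, and note that $\|\sup_I|x_1|\|_k\le K$. Put $D=e-\tp x_1$. The process $Z$ defined by the stated identity is the martingale integrand of $D$. The linear case of \eqref{master}, with $\phi=-\tp\beta$, gives $\G(s)D(s)=\E_s\Pi_s(x_1)$. By \eqref{Pi},
\[
|D(t+\tau)|\le K\varpi(\tau)\sup_I|x_1|.
\]
On $I$ we have $x_1(\cdot-\delta)=0$ and $|\tilde x_1|\le K\tau\sup_I|x_1|$. Compute $dD$ from \eqref{dp} and \eqref{lin}. The terms $\tp\beta$ cancel, and so do the terms $(\sigma_x+f_z)\tq x_1$. What remains is
\[
dD=-(f_yD+f_zZ+\psi)ds+Z\,dW,\qquad|\psi|\le K(1+|\ell_0|+\tau|\tq|)\sup_I|x_1|.
\]
By \eqref{future} and Lemma \ref{basic}, $\|\int_I|\psi|ds\|_k\le K\varpi(\tau)$. The $L^k$ estimate for this BSDE concludes the proof.
\end{proof}

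\begin{proposition}\label{kelley}
Let $({\rm H}_a)$ hold. There is a constant $K_0$ such that
\[
N:=K_0-\tq/\sigma\ge1\quad\text{a.e. on }\Omega\times[a,T].
\]
In particular, $|\tq|\le KN$ there. Let $I=[t,t+\tau]\subset[a,T)$ be regular, and let $g$ be a deterministic Lipschitz function that vanishes outside $I$ and satisfies $|g'|\le K/\tau$. Then, for each $j\ge0$,
\begin{equation}\label{kel}
-\E_t\int_I\G_{t,s}^jN\,(g^2)'ds\le K\E_t\int_I\tq^2ds+K\tau^{1/4}\Big(\frac1\tau\E_t\int_I\G^j_{t,s}N\,ds\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Start at time $t$, with $\G(t)=1$. For the moment, let $g$ vanish before $t$ and be constant after $t+\tau$, with $|g'|\le K/\tau$. Take $\beta=g'$ and write $x_1=g+w$. Then $\|\sup_I|w|\|_k\le K\sqrt\tau$.

{\bf Step 1:} the left side of \eqref{key}. By Lemma \ref{dec}, it equals $\E\int_I\G g'(\tq x_1+Z)\sigma^{-1}ds$. The term with $Z$ is at most $K\tau^{-1/2}\varpi(\tau)\le K\tau^{1/4}$ in absolute value. Put $\Upsilon=\sup_I|\G x_1-\G^jg|$, so that $\|\Upsilon\|_k\le K\sqrt\tau$. Lemma \ref{basic} gives $\E[\Upsilon^2\int_I\G^{-j}|\tq|ds]\le K\tau^{3/2}$. By the Cauchy--Schwarz inequality,
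\[
\frac1\tau\E\Big[\Upsilon\int_I|\tq|ds\Big]\le K\tau^{1/4}\Big(\frac1\tau\E\int_I\G^j|\tq|ds\Big)^{1/2}.
\]
Hence \eqref{key} implies
\begin{equation}\label{key2}
\E\int_I\G^j\frac{\tq}{\sigma}gg'ds\le K\E\mathcal S_t(x_1,e,r)+K\tau^{1/4}+K\tau^{1/4}\Big(\frac1\tau\E\int_I\G^j|\tq|ds\Big)^{1/2}.
\end{equation}
The last term is at most $K$, because $\E\int_I\G^j|\tq|ds\le K\sqrt\tau$.

{\bf Step 2:} the one-sided bound. Take $j=0$ and $g(s)=(s-t)/\tau$ on $I$. Since $\int|\beta|ds=1$, we have $\E\mathcal S_t\le K$. Thus $\E_t\int_I(\tq/\sigma)(s)\,(s-t)\tau^{-2}ds\le K$. Letting $\tau\to0$ and using Proposition \ref{tools}(iv), we obtain $\tq/\sigma\le K$. This defines $K_0$.

{\bf Step 3:} the case $g(t+\tau)=0$. Now $\int|X[g]|^2ds\le K\tau$, so $\|\sup_{[t,T]}|w|\|_k\le K\sqrt\tau$. Regularity of $I$ gives $g(T)=g(T_*)=0$, whence $\|X_1(T)\|_k\le K\sqrt\tau$. Consequently,
\[
\E\Big[\G(T)|X_1(T)|^2+\int_t^T\G(1+|\tq|)|X_1|^2ds\Big]\le K\sqrt\tau.
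\]
After $t+\tau$ we have $\beta=0$, and the BSDE estimate gives $\E\int_{t+\tau}^T\G(e^2+r^2)ds\le K\tau$. On $I$, we have $\E\int_I\G e^2ds\le K\tau$. Lemma \ref{dec}, together with $x_1^2\le K+2w^2$ and \eqref{gam}, gives
\[
\E\int_I\G r^2ds\le K\E\int_I\tq^2ds+K\sqrt\tau.
\]
So $\E\mathcal S_t\le K\E\int_I\tq^2ds+K\sqrt\tau$. Finally, $\int_I(g^2)'ds=0$ implies $|\E\int_I\G^jK_0(g^2)'ds|\le K\sqrt\tau$. Insert these bounds in \eqref{key2}. Since $N\ge1$, the powers of $\tau$ are absorbed by the last term of \eqref{kel}.
\end{proof}

Fix a smooth probability density $\varphi$ that is supported in $[\frac18,1]$ and positive on $[\frac14,\frac12]$. The function $F(v)=\int_v^{2v}\varphi$ is smooth, nonnegative, and supported in $[\frac1{16},1]$. Since $|F'|^2\le2\|F''\|_\infty F$, the function $g_0=\sqrt F$ is Lipschitz. It satisfies
\begin{equation}\label{g0}
(g_0^2)'(v)=2\varphi(2v)-\varphi(v).
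\end{equation}

\begin{lemma}\label{forward}
Let $({\rm H}_a)$ hold, and fix $t\ge a$ and $j\ge0$. For a.e. $\theta$ such that $[t,\theta]$ is regular,
\begin{equation}\label{fw}
\E_t[\G^j_{t,\theta}N(\theta)]\le\frac K{\theta-t}\,\E_t\int_t^\theta\G^j_{t,s}N\,ds\le\frac K{\sqrt{\theta-t}}\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Put $M(s)=\E_t[\G^j_{t,s}N(s)]\ge1/K$, $\tau_i=2^{-i}(\theta-t)$ and $M_i=\int M(\theta-\tau_iv)\varphi(v)dv$. Let $\bar M_i$ be the mean of $M$ over $I_i=[\theta-\tau_i,\theta-\tau_i/16]$. Apply \eqref{kel} on $I_i$ with $g(s)=g_0((\theta-s)/\tau_i)$. Multiply by $\G^j_{t,\theta-\tau_i}$ and take $\E_t$. By \eqref{g0},
\begin{equation}\label{rec}
M_{i+1}\le M_i+Kc_i+K\tau_i^{1/4}\bar M_i^{1/2},\qquad c_i:=\E_t\Big[\sup_{s\ge t}\G_{t,s}^j\int_{I_i}\tq^2ds\Big].
\end{equation}
The intervals $I_i$ have bounded overlap, so $\sum_ic_i\le K$.

We use \eqref{rec} twice. Lemma \ref{basic} gives $\bar M_i\le K\tau_i^{-1/2}$, and hence $M_i\le M_0+K(i+1)$. For $i\ge1$, the positivity of $\varphi$ on $[\frac14,\frac12]$ then gives
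\[
\bar M_i\le K(M_{i-1}+M_i+M_{i+1}+M_{i+2})\le K(M_0+i+1).
\]
Now the errors in \eqref{rec} are summable, and $\sup_iM_i\le KM_0$. At Lebesgue points, $M_i\to M(\theta)$. This proves the first inequality. The second follows from Lemma \ref{basic}.
\end{proof}

\section{Analysis of the conditional averages of $N$}\label{s5}

In this section, we compare $y$ with concave solutions of the heat equation. The reason is that, when a concave function is minimized in expectation, the largest available volatility is the best one. Put
\[
\rho(t):=T_*-t\quad\text{for }t<T_*,\qquad\rho(t):=1\quad\text{for }t\ge T_*.
\]

\begin{proposition}\label{morrey}
Let $({\rm H}_a)$ hold. For every regular interval $[t,t+\tau]\subset[a,T)$,
\begin{equation}\label{mor}
\frac1\tau\E_t\int_t^{t+\tau}N\,ds\le K\big(\rho(t)^{-1/2}+L(\tau)^{m+1}\big).
\end{equation}
The same bound holds with $\G_{t,s}N$ in place of $N$.
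\end{proposition}

\begin{proof}
The last claim follows from \eqref{mor}, since $\E_t\int_t^{t+\tau}|\G_{t,s}-1|N\,ds\le K\tau$.

Start at time $t$. Let $S=(t+\delta/2)\wedge T_*$ if $t<T_*$, and $S=(t+\delta/2)\wedge T$ otherwise. By continuity we may assume $t+\tau<S$. Put $x_0=x(t)$ and $X^0=X[x(\cdot\wedge t)]$. On $[t,S]$ both $X^0$ and $\mu$ are deterministic. Define
\[
\bar\sigma(s)=\sup_{w\in U}\sigma(s,X^0(s),w,\mu(s)),\qquad v(s)=\int_t^s\bar\sigma^2d\theta,\qquad R(s)=\sup_{[t,s]}|x-x_0|.
\]
Then $v(s)$ is comparable to $s-t$, and $|X(s)-X^0(s)|\le KR(s)$. We write $\varpi_s=\varpi(s-t)$. For another state path $x'$, $R'$ is defined like $R$.

{\bf Step 1:} a concave envelope. Fix $s\in(t,S)$, and let $\sh'$ be any deterministic history at time $s$ that extends the given history at time $t$. Run the control $u$ after $s$ from $\sh'$. In Lemma \ref{change} we then have $\mathcal D\subset[t+\delta,s+\delta]$. With \eqref{future} and \eqref{Pi}, we obtain, almost surely,
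\[
V(s,\sh')\le y(s)+\tp(s)(x'(s)-x(s))+K_1\big(\varpi_s+R(s)^2+R'(s)^2\big),
\]
for some constant $K_1\ge1$. Define the deterministic function
\[
\Phi_s(c):=\operatorname*{ess\,inf}_{\omega}\big\{y(s)+\tp(s)(c-x(s))+K_1R(s)^2\big\},\qquad c\in\R.
\]
It is concave and $K$-Lipschitz, and $|\Phi_s(x_0)|\le K$. By construction, and by Lemma \ref{dpp},
\begin{align}
&\Phi_s(c)\le y(s)+\tp(s)(c-x(s))+K_1R(s)^2\quad\text{for all }c,\text{ a.s.},\label{e1}\\
&V(s,\sh')\le\Phi_s(x'(s))+K(\varpi_s+R'(s)^2)\quad\text{for all }\sh',\label{e2}\\
&|y(s)-\Phi_s(x(s))|\le K(\varpi_s+R(s)^2)\quad\text{a.s.}\label{e3}
\end{align}
If $S=T$, we also define the affine function
\[
\Phi_T(c):=h(X^0(T))+h_x(X^0(T))(c-x_0).
\]
In this case $T-\delta\le t$, so Taylor's formula gives \eqref{e2} and \eqref{e3} for $s=T$.

{\bf Step 2:} the heat flow along the trajectory. For $t<s'<s$, we claim that
\begin{equation}\label{heat1}
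\big|y(s')-\sP_{v(s)-v(s')}\Phi_s(x(s'))\big|\le K(\varpi_s+R(s')^2)\quad\text{a.s.}
\end{equation}
Let $u'$ be any control equal to $u$ up to $s'$. Then $\E_{s'}R'(s)^4\le K(s-t+R(s')^2)^2$, and
\begin{equation}\label{freeze}
\E_{s'}\Big|x'(s)-x(s')-\int_{s'}^s\sigma(\theta,X^0,u',\mu)dW\Big|\le K(s-t+R(s')^2).
\end{equation}
Along the optimal trajectory $f$ is bounded, so $y(s')\ge\E_{s'}y(s)-K(s-t)$. Combining this with \eqref{e3}, with \eqref{freeze} for $u'=u$, and with Proposition \ref{tools}(ii), we get the lower bound in \eqref{heat1}.

For the upper bound, choose $u'$ deterministic on $(s',s]$ with $\sigma(\theta,X^0,u',\mu)\ge\bar\sigma-\sqrt{s-t}$. A Borel choice exists, by continuity in the control. Then \eqref{freeze} holds with $\bar\sigma$ as the integrand. By Lemma \ref{dpp} and \eqref{e2},
\[
y(s')\le\mathcal G^{u'}_{s',s}[\eta],\qquad\eta:=\Phi_s(x'(s))+K(\varpi_s+R'(s)^2).
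\]
With $c=\Phi_s(x(s'))$, the standard short-time estimate for BSDEs gives
\[
|\mathcal G^{u'}_{s',s}[\eta]-\E_{s'}\eta|\le K\sqrt{s-t}\,\big(\E_{s'}|\eta-c|^2\big)^{1/2}+K(s-t)(1+|c|)\le K(s-t+R(s')^2).
\]
Since $\E_{s'}\eta\le\sP_{v(s)-v(s')}\Phi_s(x(s'))+K(\varpi_s+R(s')^2)$, the claim follows.

{\bf Step 3:} the heat flow at every point. Suppose in addition that $s-t\le2(s'-t)$, and put $\Theta=\Phi_{s'}-\sP_{v(s)-v(s')}\Phi_s$. By \eqref{e3} and \eqref{heat1},
\[
|\Theta(x(s'))|\le K(\varpi_s+R(s')^2)\quad\text{a.s.}
\]
By Proposition \ref{tools}(iii), with positive probability the path $x$ on $[t,s']$ is as close as we please to the affine path from $x_0$ to any given point $c$. As $\Theta$ is continuous and deterministic,
\begin{equation}\label{heat2}
|\Theta(c)|\le K(\varpi_s+|c-x_0|^2)\quad\text{for all }c\in\R.
\end{equation}

{\bf Step 4:} summation over scales. Let $s_i=t+2^i\tau$ for $0\le i\le n$, where $n$ is the largest integer with $s_n<S$. Then $n\le KL(\tau)$. Put
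\[
\gamma_i:=-\big(\sP_{3v(s_0)+v(s_i)}\Phi_{s_i}\big)''(x_0).
\]
We have $\gamma_i-\gamma_{i+1}=-(\sP_{3v(s_0)+v(s_i)}\Theta)''(x_0)$, where $\Theta$ corresponds to $(s',s)=(s_i,s_{i+1})$. The variance is comparable to $2^i\tau$. Differentiating the Gaussian kernel and using \eqref{heat2}, we get $|\gamma_i-\gamma_{i+1}|\le KL(\tau)^m$.

If $S<T$, the Lipschitz bound on $\Phi_{s_n}$ gives $\gamma_n\le K(S-t)^{-1/2}\le K(1+\rho(t)^{-1/2})$. If $S=T$, we take one more step, to $s_{n+1}=T$, and $\gamma_{n+1}=0$ because $\Phi_T$ is affine. In both cases,
\begin{equation}\label{gam0}
\gamma_0\le K\big(\rho(t)^{-1/2}+L(\tau)^{m+1}\big).
\end{equation}

{\bf Step 5:} the return to $N$. Let $s=t+\tau$. By Lemma \ref{basic}, the drift of $\tp$ has norm at most $K$ in $L^2$. It\^o's formula therefore gives
\[
\Big|\E[\tp(s)(x(s)-x_0)]-\E\int_t^s\tq\sigma\,d\theta\Big|\le K\tau.
\]
Since $\sigma^2N=K_0\sigma^2-\tq\sigma$, we obtain $\sigma_0^2\,\E\int_t^sN\,d\theta\le K\tau-\E[\tp(s)(x(s)-x_0)]$. Now take $c=2x(s)-x_0$ in \eqref{e1} and use \eqref{e3}:
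\[
-\E[\tp(s)(x(s)-x_0)]\le\E\Phi_s(x(s))-\E\Phi_s\big(x_0+2(x(s)-x_0)\big)+K\varpi(\tau).
\]
By Jensen's inequality, the first expectation on the right is at most $\Phi_s(x_0)+K\tau$. By \eqref{freeze} with $s'=t$ and Proposition \ref{tools}(ii), the second is at least $\sP_{4v(s)}\Phi_s(x_0)-K\tau$. The same proposition gives $\Phi_s(x_0)-\sP_{4v(s)}\Phi_s(x_0)\le4v(s)\gamma_0$. Together with \eqref{gam0}, this proves \eqref{mor}.
\end{proof}

\section{Integrability of the adjoint process}\label{s6}

We can now give the positive part of the answer to Problem (I).

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $u^*$ be any optimal control, with adjoint pair $(p,q)$. There is a process $\Xi\ge0$, belonging to $L^k$ for every $k<\infty$, such that
\begin{equation}\label{two}
-K\rho(t)^{-1/2}-\Xi(t)\le\tq(t)\le K\quad\text{a.e., a.s.}
\end{equation}
Moreover, the following statements hold.
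\begin{itemize}
\item[\rm(i)] $\sm\{|q|>\lambda\}\le K\lambda^{-3}$ for all $\lambda>0$. In particular, $q\in L^k$ for all $1\le k<3$.
\item[\rm(ii)] For every $\e>0$, the process $q$ restricted to $[0,T]\setminus(T-\delta-\e,T-\delta)$ belongs to $L^k$ for all $k<\infty$.
\item[\rm(iii)] For every admissible $u$, we have $0\le J(u)-J(u^*)\le K\,d(u,u^*)^{2/3}$.
\item[\rm(iv)] If $h$ does not depend on $x_\delta$, then $q\in L^k$ for all $k<\infty$, and {\rm(iii)} holds with any exponent less than $1$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1:} the induction. The hypothesis $({\rm H}_{T-\delta})$ is empty. Assume $({\rm H}_a)$, and let $\theta\in(a+\delta/2,T)$.

If $T_*\notin(\theta-\delta/2,\theta]$, choose a rational $t\in(\theta-\delta/2,\theta-\delta/4)$. Lemma \ref{forward} gives $\E_t[\G_{t,\theta}N(\theta)]\le K$. Otherwise take $t=T_*$. Lemma \ref{forward} and Proposition \ref{morrey} then give $\E_t[\G_{t,\theta}N(\theta)]\le KL(\theta-T_*)^{m+1}$.

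Only countably many values of $t$ occur, so these bounds hold for a.e. $\theta$. The tower property yields $({\rm H}_{(a-\delta/2)\vee0})$. After finitely many steps we reach $({\rm H}_0)$, and Sections \ref{s4} and \ref{s5} apply on all of $[0,T]$.

{\bf Step 2:} the proof of \eqref{two}. Set $N=0$ after $T$. For $\tau\le\delta/2$, put
\[
A_\tau(t):=\E_t\int_0^1N(t+\tau v)\varphi(v)dv.
\]
Let $B_\tau$ be the set of $t\in[0,T]$ for which $[t,t+\tau]$ is not regular. Its length is at most $2\tau$. For $t\notin B_\tau$, use \eqref{kel} with $j=0$ and $g(s)=g_0((s-t)/\tau)$. By \eqref{g0}, $A_\tau(t)-A_{\tau/2}(t)$ is at most the right side of \eqref{kel}. By Fubini's theorem, this right side has $L^1$ norm at most $K\tau^{1/4}$. Sum over the scales $2^{-i}\tau$ and use Proposition \ref{tools}(iv). We get
\[
\E\int_{[0,T]\setminus B_\tau}(A_\tau-N)^+dt\le K\tau^{1/4}.
\]
Since $N$ and $A_\tau$ are bounded in $L^2$, we also have
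\[
\E\int_{B_\tau}A_\tau\,dt\le K\sqrt\tau,\qquad0\le\E\int_0^T(N-A_\tau)dt\le\E\int_0^\tau N\,dt\le K\sqrt\tau.
\]
Therefore $\|N-A_\tau\|_{L^1}\le K\tau^{1/4}$.

On the other hand, Proposition \ref{morrey} gives $A_\tau\le K_2(\rho^{-1/2}+L(\tau)^{m+1})$ outside $B_\tau$, for some constant $K_2$. Put $\Xi_0=(N-K_2\rho^{-1/2})^+$. Then
\[
\sm\{\Xi_0>K_2L(\tau)^{m+1}+1\}\le K\tau^{1/4}\quad\text{for all }\tau\le\delta/2.
\]
Hence $\Xi_0$ has all moments, and $1\le N\le K_2\rho^{-1/2}+\Xi_0$. This proves \eqref{two}. Since $|q|\le K\G N$ and $\sup\G$ has all moments, it also proves (ii) and the first claim of (iv).

{\bf Step 3:} the proof of (i). We show that $\G N$ is in weak $L^3$. We may assume $T_*>0$. Put $t_0=(T_*-\delta/2)^+$ and $t_1=(t_0+T_*)/2$. By Step 2, it suffices to consider times $\theta\in(t_1,T_*)$. For a.e. such $\theta$, Lemma \ref{forward} with $t=t_0$ gives
\[
\E[\G(\theta)N(\theta)]+\E[\G(\theta)^4N(\theta)]\le K.
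\]
If $\G N>2\lambda$, then $\G\Xi_0>\lambda$ or $K_2\G\rho^{-1/2}>\lambda$. Thus
\[
1_{\{\G N>2\lambda\}}\le1_{\{\G\Xi_0>\lambda\}}+\frac{\G N}{\lambda}\min\Big\{1,\frac{K_2^3\G^3}{\lambda^3\rho^{3/2}}\Big\}.
\]
The first term has integral at most $K\lambda^{-3}$. The second has integral at most
\[
\frac K\lambda\int_0^\infty\min\{1,\lambda^{-3}\rho^{-3/2}\}\,d\rho=3K\lambda^{-3}.
\]

{\bf Step 4:} the cost of a deviation. Put $d=d(u,u^*)$ and apply Lemma \ref{change} with $s=0$. We have $\E|\mathcal D|\le2d$ and $|\mathcal D|\le T$. Hence, for every $k>2$,
\[
J(u)-J(u^*)\le K\E\int_{\mathcal D}\G N\,dt+Kd^{2/k}.
\]
By Step 3, the integral is at most $Kd^{2/3}$, and $k=3$ gives (iii). If $h$ does not depend on $x_\delta$, then $\G N$ has all moments. H\"older's inequality, with $k$ close to $2$, gives the rest of (iv).
\end{proof}

\section{Sharpness of the exponents}\label{s7}

In this section, we give the negative part of the answer. Take $T=2$, $\delta=1$, $U=\{-1,1\}$, $\xi=0$ and $\gamma=1$.

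For $i\ge1$, divide $J_i=(1+\frac1{i+1},1+\frac1i)$ into $2^i$ equal cells. Choose a smooth function $G$, bounded together with its derivatives, such that
\begin{itemize}
\item $G$ has countably many zeros, with $G(0)=0$ and $G'(0)=1$;
\item $G$ has a constant sign inside each cell, and the sign alternates from cell to cell within each $J_i$.
\end{itemize}
On $[1,2]$ it suffices to place on each cell a bump of sufficiently small height. The next lemma is an instance of the known link between the oscillation of a Wiener functional and the integrability of its martingale integrand; see Geiss and Geiss \cite{GG}.

\begin{lemma}\label{rough}
Let $A,B$ be bounded continuous functions with $B(1)\ne0$. Then the martingale integrand of $Y=(A+B\sgn G)(W(1))$ belongs to no $L^k$ with $k>2$.
\end{lemma}

\begin{proof}
Let $l_i=2^{-i}/(i(i+1))$ be the length of a cell of $J_i$, and put $\e=l_i^2$. Given $W(1-\e)\in J_i$, the point $W(1)$ falls in each of two adjacent cells with probability bounded below. For large $i$, the values of $Y$ on these two cells differ by at least $|B(1)|$. Hence $\E|Y-\E_{1-\e}Y|^2\ge c\,i^{-2}$ for some $c>0$. An integrand in $L^k$ would give the upper bound $K\e^{1-2/k}$, which is exponentially small in $i$.
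\end{proof}

With $C=\|G''\|_\infty$, consider
\begin{equation}\label{ex}
\begin{aligned}
b&=u1_{(1,2]}(t),&\sigma&=1-\tfrac14(1-u)1_{[0,1]}(t),\\
h&=G(x_\delta)\tanh(x-x_\delta)+\sin x,\qquad&f&=C(1-u)1_{[0,1]}(t)-b\cos x+\tfrac12\sigma^2\sin x.
\end{aligned}
\end{equation}

\begin{theorem}\label{sharp}
The data \eqref{ex} satisfy Assumption \ref{A} and admit an optimal control $u^*$, unique up to null sets. There is $c>0$ such that the following hold.
\begin{itemize}
\item[\rm(i)] $\sm\{|q|>\lambda\}\ge c\lambda^{-3}$ for large $\lambda$. In particular, $q\notin L^3$.
\item[\rm(ii)] There are controls $u^\e$ with $0<d(u^\e,u^*)\to0$ and $J(u^\e)-J(u^*)\ge c\,d(u^\e,u^*)^{2/3}$.
\item[\rm(iii)] For every $k>2$, condition \eqref{missing} fails and $\nu^0\notin L^k$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption \ref{A} is clear. By It\^o's formula for $\sin x$,
\[
J(u)=\E\Big[G(x(1))\tanh(x(2)-x(1))+C\int_0^1(1-u)dt\Big].
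\]
On $(1,2]$, the control $u=-\sgn G(x(1))$ minimizes the first term pathwise, uniquely when $G(x(1))\ne0$. The conditional mean of that term is then $-c_0|G(x(1))|$, where $c_0=\E\tanh(1+W(1))\in(0,1)$.

Put $v(t,\cdot)=-c_0\sP_{1-t}|G|$. The measure $|G|''$ is at least $-C\,dx$ plus an atom of mass $2$ at the origin. Therefore
\begin{equation}\label{vxx}
-v_{xx}(t,x)\ge2c_0n_{1-t}(x)-C.
\end{equation}
It\^o's formula for $v(t,x(t))$ gives, for every control,
\begin{equation}\label{loss}
J(u)-v(0,0)\ge\E\int_0^11_{\{u=-1\}}\big(2C-\tfrac38v_{xx}\big)dt\ge\E\int_0^11_{\{u=-1\}}\big(C+\tfrac34c_0n_{1-t}(x(t))\big)dt.
\end{equation}
The first inequality is an equality when the continuation on $(1,2]$ is optimal. So the unique optimal control is $u^*=1$ on $[0,1]$ and $u^*=-\sgn G(W(1))$ on $(1,2]$.

(i) Here $\G=1$ and $b_X=\sigma_X=0$. It\^o's formula for $\cos x$ gives
\begin{equation}\label{cos}
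\E_t\Big[\cos x(2)+\int_t^2f_x\,ds\Big]=\cos x(t).
\end{equation}
By \eqref{adj}, for $t<1$ we have $p(t)=v_x(t,W(t))+\cos W(t)$, and so $q(t)=v_{xx}(t,W(t))-\sin W(t)$. By \eqref{vxx}, $|q|\ge c\e^{-1/2}-K$ on the set $\{1-\e<t<1,\ |W(t)|\le\sqrt{1-t}\}$. This set has measure at least $c\e^{3/2}$, which proves (i).

(ii) Let $u^\e=-1$ on $\{|W(1-\e)|\le\sqrt\e\}\times(1-\e,1]$, and let $u^\e=u^*$ elsewhere. Then $d(u^\e,u^*)$ is comparable to $\e^{3/2}$. On this set, $\E_{1-\e}n_{1-t}(x^\e(t))=n_w(W(1-\e))$ for some $w\in[\e/4,\e]$, and this is at least $c\e^{-1/2}$. By \eqref{loss}, $J(u^\e)-J(u^*)\ge c\e$.

(iii) When $\G=1$ and $b_X=\sigma_X=0$, the adjoint system of \cite[Section 4]{Li} reads
\begin{align*}
\lambda^0(s)&=h_X-\int_s^T\nu^0dW,\\
\eta^0(s)&=f_X(s)+\Big(\lambda^{02}(s)+\E_s\int_s^T\eta^{02}d\theta\Big)(1,-e^{-\kappa\delta},-\kappa),\\
\eta^0(\theta)&=\E\eta^0(\theta)+\int_0^\theta\zeta^0(\theta,s)dW(s).
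\end{align*}
Since $h_{\tilde x}=f_{x_\delta}=f_{\tilde x}=0$, we get $\eta^0=(f_x,0,0)$. On $[0,1]$, the process $\int_1^2\zeta^{00}(\theta,\cdot)d\theta$ is thus the martingale integrand of $\E_1\int_1^2f_x\,d\theta$. By \eqref{cos}, this random variable equals $\cos W(1)-\E_1\cos x(2)$, and
\[
\E_1\cos x(2)=e^{-1/2}\big[\cos1\,\cos W(1)+\sin1\,\sin W(1)\,\sgn G(W(1))\big].
\]
By Lemma \ref{rough} and the Cauchy--Schwarz inequality, \eqref{missing} fails for every $k>2$. Finally, $\lambda^{00}(1)=c_1G(W(1))+\E_1\cos x(2)$ for a constant $c_1$. So Lemma \ref{rough} applies to $\nu^{00}$ as well.
\end{proof}

\begin{remark}
Neither optimality nor nondegeneracy can be dropped from Theorem \ref{main}(i). Take $b$ as in \eqref{ex}, $f=0$, $h=\cos x$, and $u=\sgn G(W(1))$ on $(1,2]$. If $\sigma=0$, this control is optimal and $p(1)=-\sin1\,\sgn G(W(1))$. If $\sigma=1$, Assumption \ref{A} holds, and the adjoint along this control satisfies $p(1)=-e^{-1/2}\sin(W(1)+\sgn G(W(1)))$. In both cases Lemma \ref{rough} shows that $q\notin L^k$ for every $k>2$.
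\end{remark}

\begin{remark}
Theorem \ref{sharp}(iii) does not contradict the maximum principle of \cite{Li}, whose proof is designed to avoid \eqref{missing}. The restriction to a scalar state is used in Section \ref{s5}, where a largest volatility must exist. We make no claim in higher dimensions. We also do not know whether $\Xi$ in \eqref{two} can be taken bounded.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Bis} J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981).
\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux, and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003).
\bibitem{Caf} L. A. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, \emph{Ann. of Math.} 130 (1989).
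\bibitem{FFS} F. de Feo, S. Federico, and A. \'Swi\k{e}ch, Optimal control of stochastic delay differential equations and applications to path-dependent financial and economic models, arXiv:2302.08809.
\bibitem{FSW} F. de Feo, A. \'Swi\k{e}ch, and L. Wessels, Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions, arXiv:2310.03181.
\bibitem{EPQ} N. El Karoui, S. Peng, and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).
\bibitem{FMT} M. Fuhrman, F. Masiero, and G. Tessitore, Stochastic equations with delay: optimal control via BSDEs and regular solutions of Hamilton--Jacobi--Bellman equations, arXiv:0806.1837.
\bibitem{GG} C. Geiss and S. Geiss, On approximation of a class of stochastic integrals and interpolation, \emph{Stoch. Stoch. Rep.} 76 (2004).
\bibitem{GM} F. Gozzi and F. Masiero, Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing, arXiv:1607.06502.
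\bibitem{Haj} B. Hajek, Mean stochastic comparison of diffusions, \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985).
\bibitem{HT} Y. Hamaguchi and D. Taguchi, Approximations for adapted M-solutions of type-II backward stochastic Volterra integral equations, \emph{ESAIM Probab. Stat.} 27 (2023).
\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities, \emph{Probab. Uncertain. Quant. Risk} 2 (2017).
\bibitem{HJX} M. Hu, S. Ji, and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{Jac} D. H. Jacobson, A new necessary condition of optimality for singular control problems, \emph{SIAM J. Control} 7 (1969).
\bibitem{Kel} H. J. Kelley, A second variation test for singular extremals, \emph{AIAA J.} 2 (1964).
\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
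\bibitem{Li} F. Li, A global stochastic maximum principle for delayed forward-backward stochastic control systems, arXiv:2601.14138.
\bibitem{LT} G. Liu and S. Tang, Maximum principle for optimal control of stochastic evolution equations with recursive utilities, arXiv:2112.03165.
\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, and J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, \emph{SIAM J. Control Optim.} 63 (2025).
\bibitem{Moh} S.-E. A. Mohammed, \emph{Stochastic Functional Differential Equations}, Pitman, 1984.
\bibitem{NSW} T. Nie, J. Shi, and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).
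\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009).
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\end{thebibliography}

\end{document}
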